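# Max-Min Fair Rate Control with Queued Feedback: Responsive Link Laws Can Be Destabilised, Acknowledged Updates Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit rate feedback is carried by cells that wait in the same buffers as data. The control algorithm therefore produces its own feedback delay, whereas convergence proofs usually take the delay as given. We study max-min fair rate control with this loop closed, in a fluid model with unbounded FIFO buffers, bounded i.i.d. link capacities, and minimum and peak session rates.

Call a link law $\Lambda$-responsive if, for large $k$, it throttles sessions that have overloaded it at their peak rates throughout $[k/\Lambda,k)$, and releases sessions that have stayed at their minimum rates for that long. For each $\Lambda$ we construct one network, with $O(\log\Lambda)$ links and congested return routes, on which all such laws are unstable: after a suitable large initial backlog, the backlog grows linearly for ever. For the stochastic approximation algorithm of Abraham and Kumar, with gains in $(0,1]$ such that $\sum\alpha(k)=\infty$ and $k\alpha(k)\to c\in[0,\infty]$, we prove that the rates converge almost surely on every network if and only if $c=0$. The error can then decay more slowly than every power of $k$. If instead each link waits until its last update has been acknowledged, the rates converge on every network. With unit gain and a running mean of the capacity, the rate error is then $O(\sqrt{\log\log k/k})$ and the backlog is $O(\sqrt{k\log\log k})$, almost surely.

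## I. Introduction

In explicit rate control, each link advertises one number, its link control parameter. Resource management (RM) cells collect the smallest parameter along a route and bring it back to the source. The aim is to reach the max-min fair rates although the available capacities fluctuate. This is the design of the ABR service in ATM networks, and of later protocols such as RCP [8].

Hayden [10] adjusted the parameter additively, and Fulton et al. [9] multiplicatively, with a filtered capacity. Abraham and Kumar [1] included minimum cell rates (MCRs) and random capacities, introduced decreasing gains, and proved almost sure convergence for synchronous updates. Their simulations converged poorly after a fall in capacity, which they attributed to RM cells caught in the backlog. They chose the update epochs by a heuristic and left that choice as an open problem.

Much is known when the delays are prescribed. Abraham and Kumar [2] treated asynchronous updates. Voice and Raina [15] gave local stability conditions for RCP with fixed delays. Borkar [5], Zhou et al. [19] and Redder et al. [13] allow unbounded delays in general stochastic iterations, subject to moment or growth conditions. Wu et al. [17] give a delay pattern for which a step size inversely proportional to the observed delay fails.

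When RM cells queue, the delay cannot be prescribed independently of the gain. With gain $\alpha$, a link must see an excess of order $1/\alpha$ cells before its parameter falls appreciably. These cells delay the feedback by a time of order $1/\alpha$. Reducing the gain thus need not reduce the product of gain and delay. Oscillations caused by queues are known for particular laws: see Andrews and Slivkins [3] for TCP-like control in a network, and Balázs and Krisztin [4] and the preprint [20] for a single queue. We know of no earlier result giving unbounded backlog for a whole class of link laws, or identifying the gains that work on every network.

In this paper we obtain both results, together with a convergent choice of update epochs.

1. The algorithm of [1], updated in every slot with gain proportional to $k^{-x}$, $0\le x<1$, can diverge on a single, initially empty link (Theorem III.1).
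2. One network with congested return routes destabilises every $\Lambda$-responsive link law, from suitable initial backlogs (Theorem IV.1). This is the main result. The laws may be nonlinear, randomised and different at different links. They may use the queue length, and may scale their gains by the measured round trip time.
3. Among nonsummable gains for which $k\alpha(k)$ has a limit in $[0,\infty]$, exactly those with limit zero work on every network, and these can be very slow (Theorem V.1).
4. Waiting for acknowledgements gives convergence on every network, including those with cyclic routes and tied bottlenecks. With a running mean of the capacity it attains the statistical error exponent $1/2$ (Theorem V.2).

The idea of waiting is not ours. Mosely [12] used update protocols to make Hayden-type algorithms converge asynchronously with fixed capacities, and self-clocking is central to Jacobson's work [11]. Our counterexample uses the compression of feedback by reverse traffic, observed by Zhang et al. [18], in growing cycles reminiscent of Rybko and Stolyar [14]. The convergence proof follows the induction over bottleneck levels in [1]. The backlog bound adapts arguments of Bramson [6], [7] and Williams [16]. The theorems are proved in the appendices.

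## II. Rate Control with Queued Feedback

### A. The Model and Notation

Slot $k$ is the time interval $[k,k+1)$. We write $[y]_a^b=\min(b,\max(a,y))$ and $y^+=\max(y,0)$. There are finitely many links and sessions, and data is a fluid.

*Links.* Link $l$ has an unbounded FIFO buffer and can serve at rate $C_l(k)\in[0,C_l^{max}]$ in slot $k$. The capacity vectors are i.i.d. in $k$, and $C_l(k)$ has mean $C_l\in(0,C_l^{max})$. Let $P_l(t)$ be the cumulative capacity up to time $t$, let $Q_l(t)$ be the backlog, and let $Q=\sum_lQ_l$. The initial backlog $Q_l(0)$ leaves the network when served. Propagation delays are constant, and positive between consecutive links.

*Sessions.* The data of session $s$ follows a route $\mathcal L_s$ of distinct links. The session has an MCR $\mu_s\ge0$ and a finite peak rate $\pi_s>\mu_s$, and sends at rate $r_s(k)$ in slot $k$. Let $\mathcal S_l$ be the set of sessions whose data uses $l$, and $n_l=|\mathcal S_l|$. We assume $\sum_{s\in\mathcal S_l}\mu_s<C_l$. Put $g_s(y)=[y]_{\mu_s}^{\pi_s}$.

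*RM cells.* Session $s$ sends its RM cell number $i$ at time $i$. The cell follows $\mathcal L_s$ and then a fixed return route, whose links may carry data of other sessions. It uses no capacity, but waits for the backlog that it finds. If it enters $l$ at time $t$, it leaves at
$$\varphi_l(t)=\inf\{t':P_l(t')-P_l(t)>Q_l(t)\}.$$
This map is nondecreasing, so cells stay in order.

*Feedback.* Link $l$ has the parameter $\eta_l(k)$ in slot $k$. Each $l\in\mathcal L_s$ stamps a passing cell with its current parameter, either on arrival or on departure. The *value* of cell $i$ is
$$\rho_s(i)=g_s(\text{the smallest of its stamps}).$$
Each $l\in\mathcal L_s$ reads this value at a fixed point of the cell's return journey, as in the implementation in [1]. In slot $k$ the link *holds*, for each of its sessions, the last cell read before time $k$. The sum of the held values is $f_l(k)$. The rate $r_s(k)$ is the value of the last cell that returned to the source before time $k$. Until a first cell arrives, links and source use an initial rate in $[\mu_s,\pi_s]$.

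### B. Max-Min Fair Rates and the Update Rule

Let $r^*$ be the max-min fair vector for the mean capacities, subject to $\mu_s\le r_s\le\pi_s$. Link $l$ is *saturated* if $\sum_{s\in\mathcal S_l}r_s^*=C_l$. Its *level* is then
$$p_l=\max\{r_s^*:s\in\mathcal S_l,\ r_s^*>\mu_s\}.$$
Other links have level $p_l=\infty$. We use the following consequence of [1, Theorem II.1], obtained by regarding each peak rate as a private access link.

**Bottleneck property.** *The vector $r^*$ is feasible, and every session with $r_s^*<\pi_s$ has a link $l\in\mathcal L_s$ with $p_l\le r_s^*$.*

In particular $r_s^*>0$ for all $s$.

The additive update rule, for a link with $n_l\ge1$ and $\eta_l(0)\in[0,C_l^{max}]$, is
$$\eta_l(k+1)=\Big[\eta_l(k)+a_l(k)\,\frac{\hat C_l(k)-f_l(k)}{n_l}\Big]_0^{C_l^{max}}.\tag{1}$$

**Algorithm II.1 (clock-driven updates [1]):** In every slot apply (1) with $\hat C_l(k)=C_l(k)$ and $a_l(k)=\alpha(k)$, where $\alpha(k)\in(0,1]$ is a given sequence.

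## III. Divergence on a Single Link

Consider one link with $C(k)\in[1/2,2]$ and $C^{max}=2$. It carries $n$ sessions with $\mu=1/(4n)$ and $\pi=1$. The sources are adjacent to the link. Cells are stamped on arrival, and are read by link and source $d$ slots after leaving the buffer. The buffer is initially empty and the initial rates are $\mu$.

**Theorem III.1:** *Run Algorithm II.1 on this link with $\alpha(k)=\alpha_0(k+1)^{-x}$, where $0<\alpha_0\le1$ and $0\le x<1$. Suppose that $n\ge128$, that $n/64\ge(60n)^x$, and that the integer $d$ is large enough. Then for every capacity sequence the backlog is unbounded, and the session rates equal each of $\mu$ and $\pi$ infinitely often.*

The buffer records the stamps at the speed of the input and replays them at the speed of the link. A period of overload is replayed as a much longer period at the MCR. During that period the parameter climbs again, and the next overload is longer than the last. Consecutive RM cells return at most $2n+5$ slots apart, so the sources never see a long silence.

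Obvious repairs are to add a queue term, to stamp on departure, or to divide the gain by the round trip time. The next section shows that none of these suffices in a network.

## IV. Instability of Responsive Link Laws

### A. Responsive Laws

A *link law* is any causal rule, possibly randomised, for choosing $\eta_l(k)$. We constrain its behaviour in only two situations.

A *test link* starts empty, and has capacities in $[1/2,2]$ with mean $1$ and $C^{max}=2$. It is the first link of $n\in\{4,32\}$ sessions, each with peak rate $1$ and MCR $\mu=1/128$. It is *flooded* in a slot if all its sessions send at rate $1$ and all its held values are $1$. It is *starved* if all these numbers equal $\mu$. Thus a flooded link is offered at least twice its capacity, and a starved link at most half.

**Definition IV.1:** A law for a test link is **$\Lambda$-responsive** if, almost surely, there is a finite $k_0$ such that for all $k\ge k_0$:

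- if the link was flooded in all slots of $[k/\Lambda,k)$, then $\eta(k)\le\mu$;
- if it was starved in all these slots, then $\eta(k)\ge1$.

Here $k_0$ may depend on the link's capacities and random choices, but not on the traffic.

The following laws are $\Lambda$-responsive for some $\Lambda$.

(a) Rule (1) with $\hat C(k)\in[1/2,2]$ and any gains, even adaptive ones, such that $\sum_{k/\Lambda\le i<k}a(i)\ge128$ for $k\ge k_0$. Before truncation, a starved slot raises $\eta$ by at least $a(k)/128$, and a flooded slot lowers it by at least $a(k)/2$. This covers all gains with $\liminf k\alpha(k)>0$. A round trip time measured by time $k$ is at most $k$. Hence it also covers gains inversely proportional to the measured round trip time, and a fixed gain applied once per measured round trip time.

(b) The multiplicative rule $\eta\leftarrow\eta C/f$ of [9], truncated to $[\mu,2]$.

(c) Either rule with a nonnegative multiple of the backlog subtracted before truncation. A link starved from time $t$ on is empty from time $129t$ on, so it is enough to enlarge $\Lambda$.

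(d) The RCP rule $\eta\leftarrow\eta\big(1+(a(C-f)-bQ/\tau)/(C\tau)\big)$, truncated to $[\mu,2]$, with $a>0$, $b\ge0$ and measured round trip time $\tau\in[1,k]$. The factor is at most $1-a/k$ when the link is flooded, and at least $1+a/(2k)$ when it is starved and empty.

(e) Binary feedback, with $\eta=0$ when the backlog exceeds a fixed threshold and $\eta=1$ otherwise.

For (a)–(c) with constant gains, and for (e), the value $\Lambda=260$ works whatever the gains and thresholds are.

We can also allow more general sources. Call a source *prompt* if its rate stays in $[\mu,1]$, equals the initial rate until a cell returns, and has the following property for some $N$: whenever the last $N$ returned cells all have value $1$, or all have value $\mu$, it sends at that value. The sources of Section II have $N=1$. Additive increase per RM cell, with immediate or multiplicative decrease, is also prompt.

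### B. The Instability Theorem

**Theorem IV.1:** *For every $\Lambda\ge2$ there is a network with $O(\log\Lambda)$ links, and a family of initial conditions indexed by $T$, with the following properties.*

*(i) The data of each session crosses exactly one link, which is a test link. Five further links carry only returning RM cells. These five have initial backlogs proportional to $T$.*

*(ii) Let the test links run arbitrary $\Lambda$-responsive laws, and let the sources be prompt. Then almost surely, for all sufficiently large $T$,*
$$Q(t)\ge20\,t\qquad\text{for all }t\ge T,$$
*and every session's rate equals each of $\mu$ and $1$ infinitely often.*

In particular, the probability of this behaviour tends to one as $T\to\infty$.

The network has five *groups*, indexed modulo 5. Each group is an ordered list of $H$ *ordinary* test links with $n=4$, followed by one *heavy* test link with $n=32$. Group $g$ also has an extra link $z_g$, with capacities like those of a test link. The return route of a session in group $g$ consists of

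> group $g+1$, group $g+4$, group $g+2$, $J$ other ordinary links of group $g$, group $g+3$, and $z_g$.

The integers $H$ and $J$ are of order $\log\Lambda$. Each source is adjacent to its test link, and the two read a returning cell at the same time. One can make every return route the reversal of a forward route, as in ABR, by adding links of infinite capacity that neither queue nor stamp.

The groups are flooded in rotation. Group $j$ is throttled near a time $F_j$, and group $j+2$ is released at about the same time. The times $F_j$ grow geometrically. Near a change of state we know nothing about what a link stamps. The return route is arranged so that these cells are held in flooded groups and come back together, at the next change of state:

| Cells of group $g$ sent near $F_j$ | group $g+1$ | group $g+4$ | group $g+2$ | own group | group $g+3$ |
|---|---|---|---|---|---|
| $g\equiv j+2$ (release) | pass | held until about $F_{j+1}$ | pass | delayed to about $F_{j+2}$ | pass |
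| $g\equiv j$ (throttling) | held until about $F_{j+1}$ | pass | held until about $F_{j+2}$ | pass | held until about $F_{j+3}$ |

Between changes of state the sources therefore act only on stamps that Definition IV.1 prescribes. This is why one network serves for all the laws. The proof is in Appendix B.

## V. The Choice of Gains and Update Epochs

### A. Clock-Driven Updates

Theorem IV.1 applies to laws whose response time is at most a constant multiple of the elapsed time. For Algorithm II.1 this is the exact boundary.

**Theorem V.1:** *Suppose that $\sum\alpha(k)=\infty$ and $k\alpha(k)\to c\in[0,\infty]$. Algorithm II.1 gives $r(k)\to r^*$ almost surely, on every network and from every initial condition, if and only if $c=0$.*

*If $c=0$, then $Q(t)=o(t)$ almost surely on every network. However, there is then a single link of constant capacity on which $\|r(k)-r^*\|\ge k^{-o(1)}$.*

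Thus, with an update in every slot, each of the usual gains $k^{-x}$, $1/2<x\le1$, fails on some network. Gains of order $1/(k\log k)$, which [19] uses against linearly growing delays, are safe but give no polynomial rate.

### B. Acknowledged Updates

**Algorithm V.1:** Slot $k$ is an *update slot* for link $l$ if, for every $s\in\mathcal S_l$, the link holds a cell that it stamped after the end of its previous update slot. For the first update any cell will do. In other slots $\eta_l$ is unchanged. In its $j$th update slot the link applies (1) in one of two forms.

1. *Decreasing gains:* $a_l(k)=\alpha(j)\in(0,1]$ and $\hat C_l(k)=C_l(k)$, where $\sum\alpha(j)=\infty$ and $\sum\alpha(j)^2<\infty$.
2. *Running mean:* $a_l(k)=1$ and $\hat C_l(k)=\frac1{k+1}\sum_{i\le k}C_l(i)$.

Beyond the held values, the link needs one sequence number per session. It needs no round trip times, queue lengths or bottleneck information.

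**Theorem V.2:** *On every network and from every initial condition, Algorithm V.1 gives $r(k)\to r^*$ and $Q(t)=o(t)$ almost surely. If all links use the running mean, then almost surely*
$$\|r(k)-r^*\|=O\Big(\sqrt{\tfrac{\log\log k}{k}}\Big),\qquad Q(t)=O\big(\sqrt{t\log\log t}\big).$$
*The implied constants may depend on the network, the initial condition and the sample path.*

On a single link with no active rate limits, the total rate estimates $C$ from $k$ samples. Hence the first exponent cannot be improved uniformly over capacity distributions.

Given the first bound, the second exponent is also sharp on such a link when $C(k)$ has positive variance. In a window of $w=t/\log\log t$ slots near time $t$, the input is at least $Cw-O(\sqrt w)$. By the central limit theorem and the Borel–Cantelli lemma, the capacity falls short of $Cw$ by any given multiple of $\sqrt w$ in infinitely many disjoint such windows.

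The heuristic in [1] also waits for returning cells, but accepts any cell whose explicit rate is at most the current parameter. An old cell can pass that test. We make no claim about that heuristic.

## VI. Conclusion

When feedback waits in the data buffers, every $\Lambda$-responsive link law can be driven into a cycle with linearly growing backlog. Scaling the gain by a measured round trip time does not prevent this. Waiting for the acknowledgement of the current parameter does prevent it for rule (1), and costs nothing in the exponent of the rate error.

The model has unbounded buffers. With finite buffers the trajectories agree up to the first overflow, so the instability results say that no buffer size prevents loss in these examples. Theorem IV.1 needs long, congested return routes, and does not apply to sources limited by a window. Theorem V.2 concerns fixed mean capacities and gives no explicit bound on the transient. Such a bound, which is needed for tracking changing means, remains open.

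## Appendix A: Proof of Theorem III.1

Here $f(k)$ is also the total sending rate. Let $\Phi(i)=\lfloor\varphi(i)+d\rfloor+1$. Cell $i$ determines the rates in the slots $\Phi(i)\le k<\Phi(i+1)$, and $\Phi(0)=d+1$.

We have $P(\varphi(i))=P(i)+Q(i)$, and $P+Q$ increases in slot $k$ by between $f(k)$ and $f(k)+2$. Since $C(k)\in[1/2,2]$, for $i<i'$,
$$\tfrac12\sum_{i\le k<i'}f(k)-1\ \le\ \Phi(i')-\Phi(i)\ \le\sum_{i\le k<i'}(2f(k)+5).\tag{2}$$

**Lemma A.1:** *Let $x>0$. If $b\ge\Phi(0)$ is large enough in terms of $n,x,\alpha_0$, then $\Phi(b)\le\Phi(\Phi(b))\le60nb$.*

*Proof:* Square (1). Truncation does not increase absolute values, $|C(k)-f(k)|\le n$, and $\eta(k)C(k)\le4$. Hence
$$\eta(k)f(k)\le4+\frac{n\,(\eta(k)^2-\eta(k+1)^2)}{2\alpha(k)}+\frac{n\alpha(k)}2 .$$
Summation by parts gives, for large $b$,
$$\sum_{k<b}\eta(k)f(k)\le4b+\frac{2nb^x}{\alpha_0}+\frac n2\sum_{k<b}\alpha(k)\le5b.$$
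Cell $i$ determines at most $2f(i)+5$ slots, each with total rate at most $1/4+n\eta(i)$. So $\sum_{k<\Phi(b)}f(k)\le\Phi(b)/4+20nb$. By (2), $\Phi(b)\le(2n+6)b$, and
$$\Phi(\Phi(b))\le b+5.5\,\Phi(b)+40nb\le60nb.\qquad\square$$

*Proof of Theorem III.1:* Suppose the rates equal $\mu$ in the $\ell$ slots that end at time $b\ge\Phi(0)$, where
$$\ell\ge256\,n\,(60nb)^x/\alpha_0.\tag{3}$$
For large $d$ this holds with $\ell=b=d+1$.

Each of these slots raises $\eta$ by at least $\alpha_0b^{-x}/(4n)$ before truncation. So $\eta\ge1$ after the first quarter of them. By (2), the cells sent in the remaining slots produce a run of slots at the peak rate. This run ends at $\Phi(b)$ and has length
$$\ell'\ge(3\ell/4-1)/8-1\ge\ell/16 .$$

Each slot of that run lowers $\eta$ by at least $\alpha_0(60nb)^{-x}/2$ before truncation. For $x>0$ this uses Lemma A.1. So $\eta=0$ after the first quarter of the run. The cells sent in the rest of it produce a run at rate $\mu$, ending at $\Phi(\Phi(b))$, of length at least
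$$n(3\ell'/4-1)/2-1\ge n\ell/64.$$

Since $n/64\ge(60n)^x$, the new run again satisfies (3). The cycle therefore repeats, and $\ell$ at least doubles each time. At the end of each peak run the backlog is at least $(n-2)\ell/16$. $\square$

## Appendix B: Proof of Theorem IV.1

Put $\Gamma=3400\Lambda$. Choose the least integers $J$ and $H$ with
$$\theta:=4^{J+2}\ge320\,\Gamma,\qquad 2^{H-1}\ge4\theta\Gamma .$$
Then $J<H=O(\log\Lambda)$. Put $\epsilon=1/(200(H+1))$. A product of at most $H+1$ factors from $[1-\epsilon,1+\epsilon]$ lies in $[0.99,1.01]$.

Let $A_l(t)$ be the data that has arrived at $l$ during $[0,t]$, and define the nondecreasing function
$$V_l(t)=\max\Big(Q_l(0)+A_l(t),\ \sup_{0\le u\le t}\,[u+A_l(t)-A_l(u)]\Big).$$
Replacing the summand $u$ by $P_l(u)$ gives $P_l(t)+Q_l(t)=P_l(\varphi_l(t))$. Also $V_l(t)\ge t$, and $P_l(t)/t\to1$ almost surely. So there is an almost surely finite $t_1$, not depending on the traffic or on $T$, such that:

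> A cell entering $l$ at time $t\ge t_1$ reaches its next link, or its source, at a time in $[1-\epsilon,1+\epsilon]\cdot V_l(t)$.

Enlarge $t_1$ to exceed every $k_0$, and a value of $N$ valid for all sources. We fix a sample path and take $T$ large compared with $t_1$.

For a test link with $n$ sessions, the definition of $V$ gives
$$t\le V(t)\le nt,\tag{4}$$
$$V(t)\ge n(t-a)\quad\text{if it is flooded on }[a,t],\tag{5}$$
$$V(t)=\max\big(t,\,V(a)+n\mu(t-a)\big)\le\max(t,2na)\quad\text{if it is starved on }[a,t].\tag{6}$$

*Initial conditions.* Groups 1 and 2 have initial rate $1$, and the other groups have initial rate $\mu$. The backlogs at $z_1,\dots,z_5$ are
$$1.5\,T,\qquad1.5\,\theta T,\qquad2T,\qquad2\theta T,\qquad8\theta^2T.$$

*The forced system.* Put $F_j=0$ for $j\le0$, $F_1=T$ and $F_2=\theta T$. In the forced system we override the rates and held values so that group $j$ (modulo 5) is
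$$\text{flooded on }[80F_{j-2},F_j]\quad(j\ge1),\qquad\text{starved on }[2F_j,F_{j+3}]\quad(j\ge-2).\tag{7}$$
The override applies in every slot that meets these intervals. In other slots the protocol runs normally. For $j\ge2$ define
$$E_j=V(2F_j)\ \text{ at the heavy link of group }j,\qquad F_{j+1}=0.9\cdot4^JE_j .$$
The definition is causal, since $F_{j+1}$ is known at time $2F_j$. Induction with (4) and (5) gives
$$24F_j\le E_j\le64F_j\quad(j\ge2),\qquad\theta\le F_{j+1}/F_j\le4\theta\quad(j\ge1).\tag{8}$$

We shall show that the override never changes anything. The next three lemmas concern the forced system, with $j\ge1$. A time is *near $F_j$* if it lies in $[F_j/\Gamma,\Gamma F_j]$. A cell *emerges* from a list of links when it reaches the link that follows them.

**Lemma B.1:** *A cell that enters group $j+3$, or a sublist of it, at a time $t$ near $F_j$ emerges in $[t,1.01t]$.*

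*Proof:* This group is starved on $[2F_{j-2},F_{j+1}]$. By (6), $V(u)=u$ on $[128F_{j-2},F_{j+1}]$. By (8), this interval contains $[t,1.01t]$. $\square$

**Lemma B.2:** *A cell that enters group $j+1$ near $F_j$ emerges in $[0.99,1.17]\cdot E_{j+1}$.*

*Proof:* Write $F=F_{j+1}$ and $E=E_{j+1}$. The group is flooded on $[a,F]$, where $a=80F_{j-1}\le F_j/(4\Gamma)$.

At an ordinary link, (5) and monotonicity give $V(t)\ge3\min(t,F)$ for $t\ge F_j/\Gamma$. So each ordinary link takes an entry time $t$ to at least $2\min(t,F)$. Since $2^{H-1}F_j/\Gamma\ge F$, the cell reaches the heavy link no earlier than $2F$.

By (4) and (6), ordinary links have $V(t)\le\max(t,16F)$ for $t\le17F$. So the cell reaches the heavy link at a time $t\in[2F,17F]$.

There $n\mu=1/4$ and $E\ge24F$. By (6), $V(t)=E+(t-2F)/4\in[E,1.16E]$. $\square$

**Lemma B.3:** *A cell that enters $J$ ordinary links of group $j+2$ in $[0.99,1.19]\cdot E_{j+1}$ emerges in $[0.97,1.21]\cdot4^JE_{j+1}$.*

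*Proof:* The upper bound follows from (4). So does the fact that all the entry times $u_1,\dots,u_J$ are at most $1.21\cdot4^{J-1}E_{j+1}<F_{j+2}$.

Hence (5) applies with $a=80F_j$, and $u_{m+1}\ge4(1-\epsilon)(1-a/u_m)u_m$, where $u_{J+1}$ is the time of emergence. These times at least double at each step, and $u_1\ge\theta F_j$. Therefore $\prod_m(1-a/u_m)\ge1-2a/u_1\ge0.99$. The lower bound follows from $0.99^3>0.97$. $\square$

*Proof of Theorem IV.1:* Call the gaps in a group's schedule (7) its *edges*. For $j\ge1$, group $j$ has the edge $(F_j,2F_j)$, and group $j+2$ has the edge $(F_j,80F_j)$.

First consider the cells of group $g$ sent in $U_0=[0,2t_1]$. By (4) they reach $z_g$ by a time that does not depend on $T$. They then wait together for its initial backlog, and return within one per cent of the time $Q_{z_g}(0)$. This is inside the first edge of the group. For $g=5$, note that $8\theta^2T\in[2F_3,8F_3]$.

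Next let $U_j=[F_j/(100\Lambda),\,100\Lambda F_j]$ for $j\ge1$. By (4), a cell sent at $u\in U_j$ enters its return route in $[u,33u]$. We follow it in the two cases of the table in Section IV. In both cases it reaches $z_g$ after time $Q_{z_g}(0)$, so $V_{z_g}(t)=t$.

*Case $g\equiv j+2$.* Apply Lemma B.1 near $F_j$, then Lemma B.2, then Lemma B.1 near $F_{j+1}$. The cell enters its own group in $[0.99,1.19]\cdot E_{j+1}$. Now apply Lemma B.3, and Lemma B.1 near $F_{j+2}$. After $z_g$ the cell returns in
$$[0.97,1.24]\cdot4^JE_{j+1}\subset[1.07,1.38]\cdot F_{j+2}.$$

*Case $g\equiv j$.* Apply Lemmas B.2, B.1, B.2, B.1 and B.2 in turn. The cell returns in
$$[0.99,1.19]\cdot E_{j+3}\subset[23,77]\cdot F_{j+3}.$$

Thus, if a group has an edge at $F_j$, its cells sent in $U_j$ return inside its next edge. For large $T$ they return more than one slot away from the ends of that edge.

Now fix a group. During its first scheduled interval no cell has returned, so the initial rate agrees with (7). Consider any later scheduled interval $I'$. Let $I$ be the preceding one, and let the edge between them be at $F_{j'}$. Let the edge before $I$ be at $F_j$, with $j=0$ if $I$ is the first interval.

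During $I'$, all cells sent in $U_j$ have returned, and none sent in $U_{j'}$ has. The last $N$ returned cells were therefore sent in $[\max U_j-N,\ \min U_{j'}]$. Each was stamped in a slot $k\ge k_0$ with
$$80F_j\le k/\Lambda,\qquad k\le33\min U_{j'}<F_{j'}.$$
So $[k/\Lambda,k)\subset I$. By Definition IV.1, these cells all have value $\mu$ if $I$ is a flooded interval, and all have value $1$ if it is a starved one. Prompt sources therefore do on $I'$ exactly what (7) prescribes, and the held values agree as well.

By induction on the slots, the real system coincides with the forced system. Every rate thus equals $\mu$ and $1$ infinitely often. For $t\in[F_j,F_{j+1}]$, $j\ge1$, the heavy link of group $j+1$ has been flooded since time $80F_{j-1}\le t/4$. Its backlog is at least $(32-2)\cdot3t/4\ge20t$. $\square$

## Appendix C: A Backlog Bound for FIFO Networks

The next lemma is deterministic and allows cyclic routes. The entropy in its proof is Bramson's [6], and the two-step plan follows [7] and [16].

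**Lemma C.1:** *For each network there is a constant $K$ with the following property. Let $\Delta\ge\max(1,Q(0))$. Suppose that for all $u\le t$ and all $s,l$, the data sent by $s$ up to time $u$ is within $\Delta$ of $r_s^*u$, and $|P_l(u)-C_lu|\le\Delta$. Then $Q(u)\le K\Delta$ for all $u\le t$.*

*Proof:* Otherwise there is a sequence of inputs and times $t$ such that $M:=Q(t)=\max_{u\le t}Q(u)$ satisfies $M/\Delta\to\infty$. All limits below are along this sequence or subsequences. After time $t$ we may set the rates to $r^*$ and the capacities to their means.

Let $A_{sl}$ and $D_{sl}$ be the cumulative arrivals and departures of session $s$ at link $l$. Extend both by $r_s^*u$ for $u<0$, and put $Q_{sl}=A_{sl}-D_{sl}$.

*Step 1.* We show that, uniformly in $0\le u\le t$,
$$Q_{sl}(u)=r_s^*\,Q_l(u)/C_l+o(M).\tag{9}$$

Choose any times $u\le t$. The functions $v\mapsto(A_{sl}(u+Mv)-r_s^*u)/M$, and their analogues for $D_{sl}$, are uniformly Lipschitz and bounded at $0$. Pass to locally uniform limits, denoted in this step by $A_{sl}$ and $D_{sl}$. Put
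$$W_l=\sum_s(A_{sl}-D_{sl})/C_l,\qquad\phi_l(v)=v+W_l(v).$$
The limits have the following properties.

- At the first link of $s$, $A_{sl}(v)=r_s^*v$. At each later link, $A_{sl}$ equals the departure function of the preceding link.
- $W_l$ is nonnegative, and bounded on $(-\infty,0]$.
- Almost everywhere $\sum_sD_{sl}'\le C_l$, with equality where $W_l>0$. In particular $\phi_l$ is nondecreasing.
- $D_{sl}(\phi_l(v))=A_{sl}(v)$, by the FIFO rule.

Let $h_s(y)=y\log(y/r_s^*)$, with $h_s(0)=0$, and define
$$\mathcal H(v)=\sum_l\int_v^{\phi_l(v)}\sum_{s\in\mathcal S_l}h_s(D_{sl}').$$
On $[v,\phi_l(v)]$ we have $\sum_sD_{sl}'=C_l\ge\sum_sr_s^*$ almost everywhere. The log-sum inequality gives $\mathcal H\ge0$. Also $\mathcal H$ is bounded on $(-\infty,0]$.

Almost everywhere $A_{sl}'=D_{sl}'(\phi_l)\phi_l'$. A change of variables gives
$$\int_{\phi_l(a)}^{\phi_l(b)}\sum_sh_s(D_{sl}')=\int_a^b\Big(\sum_sh_s(A_{sl}')-C_l\,\phi_l'\log\phi_l'\Big).$$
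Here we used that $\sum_sA_{sl}'=C_l\phi_l'$ where $W_l>0$, and that $\phi_l'=1$ almost everywhere on $\{W_l=0\}$.

Let $D_s$ be the departure function of $s$ at its last link. The $h_s$ terms telescope along routes, so
$$\mathcal H'=-\sum_sh_s(D_s')-\sum_lC_l\,\phi_l'\log\phi_l' .$$
Now $h_s(y)\ge y-r_s^*$, and $\sum_s(r_s^*-D_s')=\sum_lC_l(\phi_l'-1)$. Since $\phi_l'$ is bounded, there is a $\kappa>0$ with
$$\mathcal H'\le-\sum_lC_l(\phi_l'\log\phi_l'-\phi_l'+1)\le-\kappa\sum_l(W_l')^2.\tag{10}$$
Hence $W_l'$ is square integrable on $(-\infty,0]$. The same change of variables gives
$$\int_{\phi_l(a)}^{\phi_l(b)}|D_{sl}'-r_s^*|\le\int_a^b\big(|A_{sl}'-r_s^*|+r_s^*|W_l'|\big).$$
Recall that $W_l$ is bounded. By induction along each route, the integral of $|D_{sl}'-r_s^*|$ over an interval of any fixed length tends to $0$ as the interval moves to $-\infty$. Thus $\mathcal H(v)\to0$ as $v\to-\infty$.

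Since $\mathcal H\ge0$, (10) forces each $W_l$ to be constant on $(-\infty,0]$. A further induction along routes shows that $D_{sl}$ has slope $r_s^*$ on $(-\infty,W_l(0)]$. So $A_{sl}(0)-D_{sl}(0)=r_s^*W_l(0)$, which proves (9).

*Step 2.* Summing (9) over $s\in\mathcal S_l$ gives $Q_l=o(M)$ at every unsaturated link. So there is a saturated link. From now on vectors are indexed by the saturated links.

Let $w_l=Q_l/C_l$, and let $I_l(u)$ be the capacity left unused up to time $u$. The data sent by the sessions in $\mathcal S_l$ totals $P_l(u)+O(\Delta)$. It has been served at $l$, or waits at or before $l$, or is propagating. By (9), uniformly in $u\le t$,
$$I(u)=Gw(u)+o(M),\qquad G_{lj}=\sum\{r_s^*:s\in\mathcal S_l\cap\mathcal S_j,\ s\text{ visits }j\text{ no later than }l\}.$$
Let $1_s$ be the indicator vector of the route of $s$. Then
$$G+G^{\mathsf T}=\sum_sr_s^*\big(1_s1_s^{\mathsf T}+\mathrm{diag}\,1_s\big)$$
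is positive definite. So $G$ is invertible, and eventually $\sum_lI_l(t)\ge\beta M$ for a constant $\beta>0$.

Parametrise the nondecreasing path $I/M$ by the sum $y\in[0,\beta]$ of its coordinates, and pass to a Lipschitz limit $\bar I(y)$. Then $\bar w=G^{-1}\bar I$ is continuous and nonnegative. A nonempty link leaves no capacity unused, so $\bar I_l$ is constant on every interval where $\bar w_l>0$.

Choose a point of $(0,\beta)$ at which $\bar w$ has the most positive coordinates. The support of $\bar w$ is constant near this point. Between two nearby points, the increment $\delta\bar I$ vanishes on the support, and $\delta\bar w$ vanishes off it. Hence $\delta\bar w^{\mathsf T}G\,\delta\bar w=0$, and so $\delta\bar I=0$. This contradicts $\sum_l\bar I_l(y)=y$. $\square$

## Appendix D: Proofs of Theorems V.1 and V.2

Write the increment in (1), before truncation, as
$$\frac{a_l(k)}{n_l}\big(C_l-f_l(k)+\xi_l(k)\big)+\omega_l(k).$$
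With the running mean, $\xi_l(k)=\hat C_l(k)-C_l$ and $\omega_l=0$. Otherwise $\xi_l=0$ and $\omega_l(k)=a_l(k)(C_l(k)-C_l)/n_l$. In either case the increment is at most a constant times $a_l(k)$ in absolute value.

We use an elementary fact. If $z\ge0$ and $z(k+1)\le(z(k)+b(k))^+$ for $k\ge k'$, then
$$z(k)\le\max\Big(z(k')+\sum_{k'\le i<k}b(i),\ \max_{k'<j\le k}\sum_{j\le i<k}b(i)\Big).\tag{11}$$
In particular, $z(k)\to0$ if $b=-\kappa a_l\pm\omega_l$, where $\kappa>0$, $\sum a_l=\infty$ and $\sum\omega_l$ converges.

**Lemma D.1:** *Consider a sample path on which every RM cell returns. Suppose that the following hold for every link with $n_l\ge1$.*

*(i) $0\le a_l(k)\le1$, $\sum a_l(k)=\infty$, $\xi_l(k)\to0$, and $\sum\omega_l(k)$ converges.*

*(ii) Let $\sigma_l(k)$ be the earliest slot in which $l$ stamped a cell that it holds in slot $k$. Then $\sum_{\sigma_l(k)\le i<k}a_l(i)\to0$ as $k\to\infty$ through the slots with $a_l(k)>0$.*

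*Then $\rho_s(i)\to r_s^*$ for every $s$, and hence $r(k)\to r^*$.*

*Proof:* We use induction over the distinct values $x$ of the fair rates, in increasing order. Assume the claim for the sessions with $r_s^*<x$. We first bound the link parameters from below, and then the values at level $x$ from above.

*Lower bounds.* Let $l$ have $p_l\ge x$ and carry a session with $r_s^*\ge x$. Then $x<C_l^{max}$. Define
$$\psi_l(y)=\sum_{s\in\mathcal S_l:\,r_s^*<x}r_s^*+\sum_{s\in\mathcal S_l:\,r_s^*\ge x}g_s(y).$$
A held value is at most $g_s$ of the link's own stamp. By (ii), that stamp is $\eta_l(k)+o(1)$ in slots with positive gain. In those slots, therefore,
$$f_l(k)\le\psi_l(\eta_l(k))+o(1).\tag{12}$$

The function $\psi_l$ is nondecreasing and $n_l$-Lipschitz. So $y\mapsto y+a(C_l-\psi_l(y))/n_l$ is nondecreasing for $0\le a\le1$.

Suppose that $0<y<C_l^{max}$ and $\psi_l(y)<C_l$. By (12) and this monotonicity, $z=(y-\eta_l)^+$ eventually satisfies
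$$z(k+1)\le(z(k)-\kappa a_l(k)-\omega_l(k))^+$$
for some $\kappa>0$. Hence $\liminf\eta_l\ge y$.

Note that $g_s(x)\le r_s^*$ whenever $r_s^*\ge x$. There are two cases, in which $\gamma>0$ is a sufficiently small constant.

- If $p_l>x$, then $\psi_l(x)<C_l$. Indeed, either $l$ is unsaturated, or a session attaining $p_l$ has $g_s(x)<r_s^*$. Thus $\eta_l>x+\gamma$ eventually.
- If $p_l=x$, some session on $l$ has $r_s^*=x>\mu_s$. Then
$$\psi_l(y)\le C_l-(x-y)\qquad\text{for }x-\gamma\le y\le x,\tag{13}$$
and so $\liminf\eta_l\ge x$.

A session with $r_s^*=x$ either has $\mu_s=x$, or has $p_l\ge x$ on its whole route. In both cases $\liminf\rho_s\ge x$.

*Upper bounds.* Let $r_u^*=x$. If $\pi_u=x$ there is nothing to prove. Otherwise $B=\{l\in\mathcal L_u:p_l\le x\}$ is nonempty, by the bottleneck property.

Each $l\in B$ is saturated, and each of its sessions has $r_s^*\le x$ or $r_s^*=\mu_s$. So all of them satisfy $\liminf\rho_s\ge r_s^*$. If $l$ holds cell $j$ of session $u$ in slot $k$, then
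$$f_l(k)-C_l\ge(\rho_u(j)-x)^+-o(1).\tag{14}$$

Fix $0<\delta<\min(\gamma,\pi_u-x)$. Call cell $j$ of $u$ *high* if $\rho_u(j)>x+\delta$, and *low* otherwise. A late low cell has a stamp of at most $x+\delta$. This stamp comes from a link of $B$, because the other links of $u$ eventually exceed $x+\gamma$.

There are infinitely many low cells. Otherwise (14) and (11) would give $\eta_l\to0$ for $l\in B$, which makes all late cells low.

Take a late high cell $i$, and let $i_0$ be the last low cell before it. Some $l\in B$ stamped $i_0$ with at most $x+\delta$, in a slot $k'$. Let it stamp $i$ in slot $k''$. In the slots of $[k',k'')$ it holds cells of $u$ with index below $i$.

Among these slots, those in which the index is at most $i_0$ have total gain at most $1+o(1)$. To see this, apply (ii) to the last of them that has positive gain. In the remaining slots the held cell is high.

By (14) and (i), the increments before truncation over any subinterval of $[k',k'')$ therefore sum to at most $o(1)$. By (11), $\eta_l(k'')\le x+\delta+o(1)$, and the same bound holds for $\rho_u(i)$. Letting $\delta\downarrow0$ completes the induction. $\square$

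*Proof of Theorem V.1:* If $c>0$, Algorithm II.1 is $\Lambda$-responsive for some $\Lambda$, by example (a) of Section IV. Theorem IV.1 then gives a network and an initial condition for which convergence fails with positive probability.

Let $c=0$. Then $\sum\alpha(k)^2<\infty$, so the martingale $\sum\omega_l(k)$ converges almost surely. Peak rates are finite, so $Q_l(t)=O(t)$. Since $P_l(t)/t\to C_l>0$, we get $\varphi_l(t)=O(t)$. Thus cell $i$ returns by time $O(i)$, and $\sigma_l(k)\ge k/K$ for some $K$ and all large $k$. As $k\alpha(k)\to0$, condition (ii) holds. Lemma D.1 gives $r(k)\to r^*$, and Lemma C.1 with $\Delta=o(t)$ gives $Q(t)=o(t)$.

For the last assertion, take a link of constant capacity $1$ with eight sessions of MCR zero. Seven have peak rate $1/16$. The eighth has peak rate $1$, and hence fair rate $9/16$. Let the round trip take half a slot. Start with an empty buffer, $\eta(0)=1/2$ and rates $g_s(1/2)$.

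While $z=9/16-\eta$ is positive there is no backlog, and
$$z(k+1)=z(k)-\alpha(k)z(k-1)/8,\qquad z(-1)=z(0).$$
Induction gives $z(k-1)\le2z(k)$ and $z(k+1)\ge(1-\alpha(k)/4)z(k)>0$. Since $\sum_{i<k}\alpha(i)=o(\log k)$, we obtain $z(k)\ge k^{-o(1)}$. $\square$

*Proof of Theorem V.2:* Almost surely every cell returns, so every link with $n_l\ge1$ updates infinitely often. In an update slot the sum in condition (ii) is zero, by the definition of Algorithm V.1.

With decreasing gains, $a_l(k)$ is determined by the capacities before slot $k$, and $\sum_ka_l(k)^2\le\sum_j\alpha(j)^2$. So the martingale $\sum\omega_l(k)$ converges. With the running mean, the law of the iterated logarithm gives
$$\xi_l(k)=O(e(k)),\qquad e(k)=\sqrt{\log\log k/k}.$$
Lemmas D.1 and C.1 now give $r(k)\to r^*$ and $Q(t)=o(t)$.

Suppose that all links use the running mean. Since $Q(t)=o(t)$, cell $i$ returns at time $i+o(i)$. Consequently the ratio of consecutive update times of a link tends to $1$, and a cell held in slot $k$ has index $k-o(k)$.

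We repeat the induction of Lemma D.1, now with the hypothesis $\rho_s(i)-r_s^*=O(e(i))$ for $r_s^*<x$.

At an update, all held cells were stamped with the current parameter. So (12) holds with error $O(e(k))$. If $p_l=x$, then (13) and monotonicity show that a late update takes $z=(x-\eta_l)^+$ to at most $(1-1/n_l)z+O(e(k))$. The values of $e$ at consecutive updates have ratio tending to $1$, so $z=O(e)$. Thus $\rho_s(i)\ge x-O(e(i))$ whenever $r_s^*=x$, and (14) holds with error $O(e(k))$.

Take $u$ and $B$ as before, and put $w(j)=(\rho_u(j)-x)^+$. We already know that $w(j)\to0$. Let $n=\max_ln_l$. There is a $K>0$ such that, for large $i$, an update of $l\in B$ that holds cell $j\ge i/4$ of $u$ has increment at most $Ke(i)-w(j)/n$ before truncation. Put
$$i_1=\lfloor i/2\rfloor,\qquad\delta=\max\big(w(i_1)/4,\ 2nKe(i)\big),$$
and define high and low cells with this $\delta$. Every such update has increment at most $Ke(i)\le\delta/(2n)$. One that holds a high cell has increment at most $-\delta/(2n)$. After $l$ stamps cell $j$, only its first subsequent update can hold a cell of $u$ with index at most $j$.

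Suppose that all cells in $[i_1,i]$ are high. The smallest stamp of cell $i_1$ is then $x+w(i_1)\le x+4\delta$, and it comes from some $l\in B$. For large $i$, this link makes at least $8n+2$ updates between stamping $i_1$ and stamping $i$. Its stamp on $i$ is therefore at most $x$, a contradiction.

So there is a last low cell in $[i_1,i]$. A link of $B$ stamped it with at most $x+\delta$, and that link stamps cell $i$ with at most $x+\delta+Ke(i)$. Hence
$$w(i)\le\tfrac14w(i_1)+(2n+1)Ke(i).$$
Since $e(i_1)\le2e(i)$ for large $i$, the ratio $w(i)/e(i)$ is bounded. This completes the induction and gives $\|r(k)-r^*\|=O(e(k))$.

Summing this bound, and applying the law of the iterated logarithm to $P_l$, we may take $\Delta=O(\sqrt{t\log\log t})$ in Lemma C.1. This gives the backlog bound. $\square$

## References

[1] S. P. Abraham and A. Kumar, "A Stochastic Approximation Approach for Max-Min Fair Adaptive Rate Control of ABR Sessions with MCRs", Proc. IEEE *INFOCOM*, 1998.

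[2] S. P. Abraham and A. Kumar, "A New Approach for Asynchronous Distributed Rate Control of Elastic Sessions in Integrated Packet Networks", *IEEE/ACM Trans. Networking* 9, 2001.

[3] M. Andrews and A. Slivkins, "Oscillations with TCP-like Flow Control in Networks of Queues", arXiv:0812.1321.

[4] I. Balázs and T. Krisztin, "A Differential Equation with a State-Dependent Queueing Delay", *SIAM J. Math. Anal.* 52, 2020.

[5] V. S. Borkar, "Asynchronous Stochastic Approximations", *SIAM J. Control Optim.* 36, 1998.

[6] M. Bramson, "Convergence to Equilibria for Fluid Models of FIFO Queueing Networks", *Queueing Systems* 22, 1996.

[7] M. Bramson, "State Space Collapse with Application to Heavy Traffic Limits for Multiclass Queueing Networks", *Queueing Systems* 30, 1998.

[8] N. Dukkipati, M. Kobayashi, R. Zhang-Shen and N. McKeown, "Processor Sharing Flows in the Internet", Proc. *IWQoS*, 2005.

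[9] C. Fulton, S.-Q. Li and C. S. Lim, "UT: ABR Feedback Control with Tracking", preprint, as cited in [1].

[10] H. P. Hayden, "Voice Flow Control in Integrated Packet Networks", Master's thesis, MIT, 1981.

[11] V. Jacobson, "Congestion Avoidance and Control", Proc. ACM *SIGCOMM*, 1988.

[12] J. Mosely, "Asynchronous Distributed Flow Control Algorithms", PhD thesis, MIT, 1984.

[13] A. Redder, A. Ramaswamy and H. Karl, "Stability and Convergence of Distributed Stochastic Approximations with Large Unbounded Stochastic Information Delays", arXiv:2305.07091.

[14] A. N. Rybko and A. L. Stolyar, "Ergodicity of Stochastic Processes Describing the Operation of Open Queueing Networks", *Problems of Information Transmission* 28, 1992.

[15] T. Voice and G. Raina, "Stability Analysis of a Max-Min Fair Rate Control Protocol (RCP) in a Small Buffer Regime", *IEEE Trans. Automatic Control* 54, 2009.

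[16] R. J. Williams, "An Invariance Principle for Semimartingale Reflecting Brownian Motions in an Orthant", *Queueing Systems* 30, 1998.

[17] X. Wu, S. Magnússon, H. R. Feyzmahdavian and M. Johansson, "Delay-Adaptive Step-Sizes for Asynchronous Learning", arXiv:2202.08550.

[18] L. Zhang, S. Shenker and D. D. Clark, "Observations on the Dynamics of a Congestion Control Algorithm: The Effects of Two-Way Traffic", Proc. ACM *SIGCOMM*, 1991.

[19] Z. Zhou et al., "Distributed Asynchronous Optimization with Unbounded Delays: How Slow Can You Go?", Proc. *ICML*, 2018.

[20] "Slowly Oscillating Periodic Solutions in a Queueing-Delay System", arXiv:2612.35171, 2026.
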